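# Under SETH, Stable Sparse Recovery over RIP Dictionaries Needs Almost Linear Time in the Number of Atoms, Even after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a dictionary of $N$ atoms has the restricted isometry property (RIP), matching pursuit finds a $k$-sparse representation by correlating the residual with every atom. This article asks whether that scan can be avoided. Assuming the randomized strong exponential time hypothesis (SETH), we prove that in the worst case it cannot. After any polynomial preprocessing of the dictionary, no algorithm performs stable recovery in time $N^{1-\varepsilon}$ per signal. This holds even when the dimension is $N^{o(1)}$, the isometry constant and the relative noise tend to zero, and the order of the RIP exceeds $k$ by an unbounded factor. The bound also applies to batches of signals. For batches we show where it ends: the hard dictionaries have the RIP of order $k^{1+o(1)}$, while a small isometry constant at order $(800k)^{1+\gamma}$, $0<\gamma\le1$, lowers the amortized exponent of $N$ to $1-\gamma/100$.

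Keywords: Matching pursuit, Restricted isometry, Sublinear time recovery, Fine-grained complexity

## 1. Introduction

Compressed sampling and sparse approximation lead to the same problem. Given a matrix $D\in\mathbb R^{n\times N}$ with columns (atoms) $d_1,\dots,d_N$ and a vector $y\in\mathbb R^n$, solve

$$\min_\alpha\|y-D\alpha\|\quad\text{subject to}\quad\|\alpha\|_0\le k. \tag{1}$$

Unmarked norms are Euclidean for vectors and spectral for matrices, and logarithms are binary. For $K\le N$, the isometry constant $\delta_K$ is the least number such that

$$(1-\delta_K)\|\alpha\|^2\le\|D\alpha\|^2\le(1+\delta_K)\|\alpha\|^2\quad\text{whenever }\|\alpha\|_0\le K. \tag{2}$$

Kien, Minh and Cuong [1] seek to reduce the amount of calculation in matching pursuit [2], [3] when the dictionary is extremely large. They assume (2) and propose replacing the search over subsets of atoms by inner products. One inner product per atom is still needed. Since the input $y$ and the output $\alpha$ can both be far shorter than $N$, it is natural to try to remove this cost as well, by building an index of $D$ in advance.

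Sublinear recovery is known for specially designed matrices [5], [6]. For a given RIP matrix, Jain, Tewari and Dhillon [7] use hashing and obtain an exponent of $N$ that is below 1 but tends to 1 as $k$ grows. Tree indices are used in practice [8]. Conditional lower bounds are known for (1) over unrestricted dictionaries [9] and for approximate maximum inner product search [10], [11]. These bounds do not cover recovery under the RIP, where the query is almost a sparse combination of atoms and *all* sparse combinations must be well conditioned. To our knowledge, no lower bound of this kind was known under these two promises.

Theorem 1 gives such a bound under SETH, and it matches the cost of the scan up to a factor $N^{o(1)}$. Theorem 2 shows that, for batches of signals, the bound fails once the order of the RIP is polynomially larger than $k$.

The main new step is Lemma 3, which builds an RIP dictionary from a family of tests for product vectors. The other steps adapt known ideas. Lemma 1 follows the distributed PCP method [10], with the protocol of [12] and Chinese remainder packing as in [11]. Lemma 2 is a version of the short unentangled proofs of satisfiability in [13], [14]. The link between product vectors and heavy tails of Gaussian measurements comes from [15]. The search method in Theorem 2 is that of Valiant [16] and Karppa, Kaski and Kohonen [17].

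## 2. Matching pursuit algorithm

We use a simple pursuit by inner products, namely iterative hard thresholding [4], and discard small correlations. Put $\rho=1/(20\sqrt k)$.

**Input:** $D$, $y$, $k$ and a number of iterations $t_0$.

**Initialize:** $\alpha^0=0$, $t=0$.

**Loop:**

- Assign: $r=y-D\alpha^t$.
- Identify: $v_i=\langle d_i,r\rangle$ if $|\langle d_i,r\rangle|\ge\rho\|r\|$, and $v_i=0$ otherwise.
- Combine: $z=\alpha^t+v$.
- Remove: $\alpha^{t+1}$ keeps $k$ entries of $z$ of largest modulus.
- Update: $t=t+1$.

**Until:** $t=t_0$.

**Output:** $\alpha^t$.

We check in Section 4 that, if $\delta_{3k}\le1/8$, then for every $k$-sparse $\alpha$

$$\|\alpha^t-\alpha\|\le2^{-t}\|\alpha\|+4\|y-D\alpha\|. \tag{3}$$

A direct Identify step costs $O(nN)$ operations and dominates the iteration. The next section determines when this cost can be lowered, by this algorithm or any other.

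## 3. Limits of the reduction of calculation

We ask for much less than (3). An algorithm *recovers $y$ at noise level $\eta$* if it lists the nonzero entries of a vector $\hat\alpha$ such that

$$\|\hat\alpha-\alpha\|\le\tfrac12\|\alpha\|\quad\text{for every $k$-sparse }\alpha\ne0\text{ with }\|y-D\alpha\|\le\eta\|\alpha\|.$$

If there is no such $\alpha$, any output is allowed. A batch may contain signals of both kinds. Algorithms may be randomized, and must succeed on each signal with probability at least $2/3$.

By SETH [18] we mean the randomized version: for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas in $\nu$ variables has no bounded error algorithm with time $O(2^{(1-\varepsilon)\nu})$.

**Theorem 1.** *There is an absolute constant $c\in(0,1/40]$ with the following property. Put $\Lambda=2^{(\log N)^c}$ and consider dictionaries and sparsities satisfying*

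$$\delta_K\le\frac1\Lambda\ \text{ for }K=\lceil\Lambda\rceil k,\qquad n\le\Lambda^4k,\qquad 2^{\sqrt{\log N}}\le k\le n\le2^{(\log N)^{1-c}}. \tag{4}$$

*Assume SETH and fix $s,\varepsilon>0$. Then no algorithm, given any such $D$, $k$ and a batch of $\lceil N^s\rceil$ signals, recovers the signals at noise level $1/\Lambda$ in total time $N^{1+s-\varepsilon}\,\mathrm{poly}(n)$. This holds for inputs whose entries have $O(\log N)$ bits.*

The factor $\Lambda$ grows faster than every power of $\log N$. Thus the dictionaries in (4) eventually satisfy every fixed condition $\delta_{Ck}\le\delta$ used in the analysis of greedy or convex recovery methods.

**Corollary.** *Assume SETH and fix $\varepsilon>0$. For the dictionaries in (4), no data structure with polynomial preprocessing time and query time $N^{1-\varepsilon}\mathrm{poly}(n)$ can do either of the following:*

*(a) recover a signal at noise level $1/\Lambda$;*

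*(b) return a $(K-k)$-sparse vector whose residual is at most $\Lambda/10$ times the minimum in (1).*

In (4) we have $K=k^{1+o(1)}$. For batches, this exponent cannot be raised.

**Theorem 2.** *Fix $0<\gamma\le1$, and suppose $\delta_K\le1/8$ for some $K\ge(800k)^{1+\gamma}$. The algorithm of Section 2 can be run on $N$ arbitrary signals with an expected total of*

$$N^{2-\gamma/100}\,\mathrm{poly}(n,t_0,\log N)$$

*arithmetic operations. With probability at least $2/3$, all outputs satisfy (3) with $t=t_0$.*

## 4. Proof of the theorems

Fix $s>0$. Let $\Phi$ be a CNF formula of constant width with $\nu$ variables and $O(\nu)$ clauses, where $\nu$ is large. Split an assignment as $(a,b)$, with $a\in\{0,1\}^\lambda$ and $\lambda=\lfloor\nu/(s+2)\rfloor$. Call $a$ *extendable* if $\Phi(a,b)$ is true for some $b$.

**Lemma 1.** *There are absolute constants $q\ge2$ and $\chi$, a set of $2^{o(\nu)}$ advice strings $\mu$, a map $b\mapsto v(b)\in\{\pm1\}^m$ with $m=\nu^{1+o(1)}$, and constraint systems $\Psi_{a,\mu}$ on $m$ variables, with the following properties. Every constraint involves at most $q$ variables. Every system is divided into $\chi$ classes, each consisting of constraints on disjoint sets of variables. Moreover:*

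*(i) If $\Phi(a,b)$ is true, then $v(b)$ satisfies $\Psi_{a,\mu}$ for some $\mu$.*

*(ii) If $a$ is not extendable, then for every $\mu$, every $v\in\{\pm1\}^m$ violates at least $\nu^{2/3}$ constraints in some class of $\Psi_{a,\mu}$.*

*The advice set, each $v(b)$ and each $\Psi_{a,\mu}$ can be computed in time $2^{o(\nu)}$.*

From now on put

$$c=\frac1{20q},\qquad\sigma=2^{-\nu^{3c}}.$$

A *test* on $\mathbb R^Q$ is a symmetric operator $T$ on $\mathbb R^Q\otimes\mathbb R^Q$ with $0\preceq T\preceq I$. It *accepts* a unit vector $u$ if $\|T(u\otimes u)-u\otimes u\|\le\sigma$. It is *blocking* if $\langle x\otimes x',T(x\otimes x')\rangle\le\sigma^2$ for all unit vectors $x,x'$.

**Lemma 2.** *There are $Q$ with $\log Q=\nu^{1-6c+o(1)}$, unit vectors $u(b)\in\mathbb R^Q$ and tests $T_{a,\mu}$, each computable in time $2^{o(\nu)}$, such that:*

*(i) If $\Phi(a,b)$ is true, then $T_{a,\mu}$ accepts $u(b)$ for some $\mu$.*

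*(ii) If $a$ is not extendable, then $T_{a,\mu}$ is blocking for every $\mu$.*

**Lemma 3.** *Let $Q$ be as in Lemma 2, and let a test $T_a$ on $\mathbb R^Q$ be given for each $a\in\{0,1\}^\lambda$. In time $2^{\lambda+o(\nu)}$ one can construct an integer $k$, a random dictionary $D$ whose $N=2^{\lambda+o(\nu)}$ atoms form blocks indexed by $a$, and a map $u\mapsto y(u)$ that can be evaluated in time $2^{o(\nu)}$, with the following property.*

*Suppose $T_{a^*}$ accepts a fixed vector $u$ and all other $T_a$ are blocking. Then, with probability $1-o(1)$, (4) holds and $\|y(u)-D\alpha\|\le\|\alpha\|/\Lambda$ for some $k$-sparse $\alpha\neq0$ supported in block $a^*$.*

**Lemma 4.** *Under the assumptions of Theorem 2, let $u_1,\dots,u_N$ be unit vectors and $0<\zeta<1$. With probability at least $1-\zeta$, all pairs with $|\langle d_i,u_j\rangle|\ge\rho$ can be listed in an expected $N^{2-\gamma/100}\mathrm{poly}(n,\log(N/\zeta))$ operations.*

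The theorems follow from these lemmas.

### Proof of Theorem 1 and the Corollary

Suppose the algorithm exists. We may assume $\varepsilon\le\min(1,s)$, and we always stop the algorithm at its time limit. To decide $\Phi$, do the following for $j=1,\dots,\lambda+1$.

1. Keep each $a$ independently with probability $2^{-j-1}$.
2. For every advice string $\mu$, apply Lemma 3 with $T_a=T_{a,\mu}$ for kept $a$ and $T_a=0$ otherwise.
3. For each resulting dictionary, run the algorithm on all signals $y(u(b))$, in batches of size $\lceil N^s\rceil$. Pad the last batch.
4. For each block $a$ met by the output for $b$, evaluate $\Phi(a,b)$. Accept if it is true.

An unsatisfiable formula is never accepted. Suppose $\Phi$ is satisfiable, and choose $j$ so that the number of extendable $a$ lies in $[2^{j-1},2^j)$. The expected number $x$ of kept extendable strings lies in $[1/4,1/2)$. So exactly one, $a^*$, is kept with probability at least $x(1-x)\ge1/8$.

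Choose $b^*$ with $\Phi(a^*,b^*)$ true, and $\mu$ as in Lemma 2(i). Then the hypotheses of Lemma 3 hold with $u=u(b^*)$. A correct output for $y(u(b^*))$ meets the support of $\alpha$, and hence block $a^*$. The procedure therefore accepts with probability bounded below by a positive constant, and a constant number of repetitions gives bounded error.

Since $N^s\le2^{\nu-\lambda}$, the total time is

$$2^{o(\nu)}\bigl(2^\lambda+2^{\nu-\lambda}N^{1-\varepsilon}\bigr)\le2^{(1-\varepsilon/(s+2))\nu+o(\nu)}.$$

The sparsification lemma [19] writes a formula of any fixed width as a disjunction of at most $2^{\varepsilon'\nu}$ formulas of that width with $O(\nu)$ clauses, in time $2^{\varepsilon'\nu}\mathrm{poly}(\nu)$. Take $\varepsilon'=\varepsilon/(2s+4)$. The remaining saving in the exponent does not depend on the width, which contradicts SETH.

For part (a) of the Corollary, choose $s$ larger than the exponent of the preprocessing time and answer the signals one at a time. For part (b), let $\hat\alpha$ be the output and let $\alpha$ be $k$-sparse with $\|y-D\alpha\|\le\|\alpha\|/\Lambda$. Then $\|D(\hat\alpha-\alpha)\|\le(1/10+1/\Lambda)\|\alpha\|$. As $\hat\alpha-\alpha$ is $K$-sparse, (4) gives $\|\hat\alpha-\alpha\|\le\|\alpha\|/2$ for large $N$. So a solution of (b) solves (a). ∎

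### Proof of (3) and Theorem 2

Put $e=y-D\alpha$ and $S=\operatorname{supp}\alpha\cup\operatorname{supp}\alpha^{t+1}$. The vector $\alpha^{t+1}$ is a best $k$-term approximation of $z_S$, so $\|\alpha^{t+1}-\alpha\|\le2\|z_S-\alpha\|$. Also

$$z-\alpha=(I-D^{\mathsf T}D)(\alpha^t-\alpha)+D^{\mathsf T}e+(v-D^{\mathsf T}r).$$

On $S$, the three terms have norms at most $\frac18\|\alpha^t-\alpha\|$, $\sqrt{9/8}\,\|e\|$ and $\sqrt{2k}\,\rho\|r\|$. Using $\|r\|\le\sqrt{9/8}\,\|\alpha^t-\alpha\|+\|e\|$, we obtain

$$\|\alpha^{t+1}-\alpha\|\le0.4\|\alpha^t-\alpha\|+2.4\|e\|,$$

and (3) follows.

For Theorem 2, run the $N$ instances together. Perform each Identify step by Lemma 4, applied to the normalized nonzero residuals with $\zeta=1/(3t_0)$. By (2), each $v$ has fewer than $K\le n$ nonzero entries, because $K\rho^2>9/8$. The other steps therefore cost $\mathrm{poly}(n)$ per signal. ∎

### Results quoted

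The proofs of the lemmas use five published facts.

**(F1) Assignment testers** [20, Section 9]. A Boolean circuit of size $S$ can be converted in polynomial time into $S(\log S)^{O(1)}$ constraints on its input bits and on auxiliary bits, each involving a number of bits bounded by an absolute constant. An accepted input extends, in polynomial time, to an assignment satisfying all constraints. For an input at relative Hamming distance $\theta$ from the accepted inputs, every extension violates a fraction $\Omega(\theta)$ of the constraints.

**(F2) The product test** [14, Theorem 1]. On two copies of $(\mathbb C^2)^{\otimes m}$, let $\Pi=\prod_{i=1}^m(I+\mathrm{Swap}_i)/2$, where $\mathrm{Swap}_i$ exchanges the two $i$-th factors. If $x$ is a unit vector with $\langle x\otimes x,\Pi(x\otimes x)\rangle\ge1-\theta$, then $\|x-f_1\otimes\dots\otimes f_m\|=O(\sqrt\theta)$ for some unit vectors $f_i$. The constant is absolute.

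**(F3) Hypercontractivity** [21, Chapter 5]. A polynomial $f$ of degree at most $2w$ in independent standard Gaussians satisfies $\|f\|_{L^t}\le t^w\|f\|_{L^2}$ for $t\ge2$.

**(F4) Random embeddings** [22]. For $0<\theta<1$, a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries preserves all squared norms on a fixed $K$-dimensional subspace within a factor $1\pm\theta$, except with probability $(O(1/\theta))^Ke^{-\Omega(\theta^2n)}$.

**(F5) Rectangular products** [23]. An $M\times M^{0.17}$ matrix and an $M^{0.17}\times M$ matrix can be multiplied in $M^2(\log M)^{O(1)}$ arithmetic operations.

### Proof of Lemma 1

*Packing.* Put $g=\lceil\log\nu\rceil$ and $h=\lceil(\log g)^2\rceil$. After repeating clauses if needed, index them by $(i,j,t)\in[g]\times[h]\times[R]$, with $R=\Theta(\nu/(gh))$. Let $x_{ijt}\in\{0,1\}$ indicate that $a$ satisfies no literal of the clause, and define $y_{ijt}$ in the same way from $b$. Then $\Phi(a,b)$ is true exactly when all products $x_{ijt}y_{ijt}$ vanish.

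Let $\pi_1<\dots<\pi_{5g}$ be the first $5g$ primes greater than $h$, and put $\Gamma=\pi_1\cdots\pi_g$. Then $\pi_{5g}=O(g\log g)$ and $\log\Gamma=\Theta(g\log g)$. Choose a prime $p$ with $h\Gamma^2<p\le2h\Gamma^2$. For large $\nu$ we have $p>3R$ and $hp^2\le\Gamma^5$.

Let $X_j$ be the polynomial over $\mathbb F_p$ of degree less than $R$ whose value at $t\in[R]$ is the integer in $[0,\Gamma)$ congruent to $x_{ijt}$ modulo $\pi_i$ for all $i\le g$. Define $Y_j$ from $y_{ijt}$ in the same way. Using representatives in $[0,p)$, form the integers

$$W_t=\sum_{j=1}^hX_j(t)Y_j(t)\in[0,hp^2),\qquad t\in[3R].$$

For $t\le R$ we have $W_t<p$, and $W_t\equiv\sum_jx_{ijt}y_{ijt}\pmod{\pi_i}$ for $i\le g$. Since $\pi_i>h$, the formula is true at $(a,b)$ exactly when $\Gamma$ divides $W_1,\dots,W_R$.

*Advice.* An advice string is a list of integers $\mu_1,\dots,\mu_{3R}\in[0,hp^2)$ with two properties. Modulo $p$, it lists the values of a polynomial of degree at most $2R-2$. For $t\le R$, the entry $\mu_t$ is less than $p$ and divisible by $\Gamma$. There are at most $2^{O(Rg\log g)}=2^{O(\nu/\log g)}=2^{o(\nu)}$ lists to enumerate.

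If $\Phi(a,b)$ is true, then $(W_t)$ is an advice string. If it is false, then every advice string differs from $(W_t)$ modulo $p$ at some $t\le R$. By the degree bound, they differ at more than $R$ points $t\in[3R]$. At each such point $W_t\not\equiv\mu_t\pmod{\pi_i}$ for some $i\le5g$, because $\pi_1\cdots\pi_{5g}\ge hp^2$.

*Constraints.* For each $(t,i)\in[3R]\times[5g]$, form a table of bits indexed by $z\in(\mathbb Z/\pi_i\mathbb Z)^h$. Its only 1 is at $z=(Y_j(t)\bmod\pi_i)_j$. Each table has $\nu^{o(1)}$ bits. Let $\beta(b)$ consist of $b$ and all the tables.

Place one unary constraint on each table bit. It requires the bit to be 0 if $\sum_jX_j(t)z_j\not\equiv\mu_t\pmod{\pi_i}$, and it is always satisfied otherwise. If $\Phi(a,b)$ is true and $\mu=(W_t)$, then $\beta(b)$ satisfies all these constraints. If $\Phi(a,b)$ is false, then $\beta(b)$ violates more than $R$ of them, for every $\mu$.

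By fast interpolation and multipoint evaluation [24], a circuit of size $\nu^{1+o(1)}$ recognizes the strings $\beta(b)$. This circuit does not depend on $a$ or $\mu$. Add its constraints from (F1), all repeated equally often so that there are at least $\nu$ of them.

Suppose $a$ is not extendable. A string within Hamming distance $R/2$ of some $\beta(b)$ violates at least $R/2$ unary constraints. Any other string is at relative distance $\nu^{-o(1)}$ or more from all $\beta(b)$, so (F1) applies. In both cases at least $\nu^{1-o(1)}$ constraints are violated.

*Classes.* Apply the degree reduction of [25]. Give each occurrence of a variable its own copy. Join the copies of a variable by equality constraints along a bounded degree expander, in which every set of at most half the vertices has at least as many outgoing edges as vertices. The violated equalities are then at least as numerous as the copies that disagree with their majority. Each copy lies in one original constraint, so the minimum number of violated constraints does not decrease.

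Every constraint now meets a bounded number of others. Greedy colouring gives a bounded number $\chi$ of classes, and (ii) follows. Let $v(b)$ be $\beta(b)$ with its auxiliary bits, copied and written in signs. The sets of variables in the constraints do not depend on $a$ or $\mu$, so neither does $v(b)$. This gives (i). ∎

### Proof of Lemma 2

*The basic test.* Put $\kappa=\nu^{-10c}$, so that $\kappa^q=\nu^{-1/2}$, and define

$$\phi_\pm=(\sqrt{1-\kappa},\,\pm\sqrt\kappa),\qquad\psi(v)=\phi_{v_1}\otimes\dots\otimes\phi_{v_m}.$$

For a constraint on a set $J$ of variables, take the orthogonal projection onto the span of the vectors $\bigotimes_{i\in J}\phi_{v_i}$ with $v_J$ satisfying it. Let $P_j$ be the tensor product of these projections over class $j$ of $\Psi_{a,\mu}$, with the identity on the unused factors. Set

$$T^0=\frac12\Pi+\frac1{2\chi}\sum_{j=1}^\chi P_j\otimes I.$$

This operator is real, and $0\preceq T^0\preceq I$. It fixes $\psi(v)\otimes\psi(v)$ whenever $v$ satisfies $\Psi_{a,\mu}$.

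*Product vectors fail.* Suppose $a$ is not extendable. Let $f=f_1\otimes\dots\otimes f_m$ with unit vectors $f_i\in\mathbb C^2$. Write $f_i=\xi_{i,+}\phi_++\xi_{i,-}\phi_-$, and choose a sign $v_i$ with $|\xi_{i,v_i}|\ge1/2$. The basis dual to $\phi_\pm$ is

$$\phi^*_\pm=\Bigl(\frac1{2\sqrt{1-\kappa}},\ \pm\frac1{2\sqrt\kappa}\Bigr),\qquad\|\phi_\pm^*\|^2\le\frac1{2\kappa}.$$

Suppose $v$ violates a constraint on $J$. Then $\bigotimes_{i\in J}\phi^*_{v_i}$ is orthogonal to the subspace of that constraint, and its inner product with $\bigotimes_{i\in J}f_i$ has modulus at least $2^{-|J|}$. So the squared distance from $\bigotimes_{i\in J}f_i$ to the subspace is at least $(\kappa/2)^q$. By Lemma 1(ii), some class $j$ satisfies

$$\|P_jf\|^2\le\bigl(1-2^{-q}\nu^{-1/2}\bigr)^{\nu^{2/3}}\le\tfrac14. \tag{5}$$

*A constant gap.* Write $\operatorname{val}(T)$ for the maximum of $\langle x\otimes x',T(x\otimes x')\rangle$ over complex unit vectors. Let $x,x'$ attain $\operatorname{val}(T^0)=1-\theta$. Then $\|P_jx\|^2\ge1-2\chi\theta$ for all $j$. Let $x_S,x'_S$ be the partial traces of $xx^*,x'x'^*$ onto the factors in $S$. Expanding $\Pi$ gives

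$$1-2\theta\le2^{-m}\sum_{S\subseteq[m]}\operatorname{tr}(x_Sx'_S)\le2^{-m}\sum_S\frac{\operatorname{tr}x_S^2+1}2=\frac{\langle x\otimes x,\Pi(x\otimes x)\rangle+1}2.$$

By (F2), $x$ is within $O(\sqrt\theta)$ of a product vector. Then (5) gives $\sqrt{\max(0,1-2\chi\theta)}\le1/2+O(\sqrt\theta)$. Hence $\theta\ge\theta_0$ for an absolute constant $\theta_0>0$.

*Repetition.* We use the amplification argument of [14]. The projection $(I+\mathrm{Swap})/2$ equals three times the average of $ff^*\otimes ff^*$ over unit vectors $f\in\mathbb C^2$. Therefore $T^0=\sum_iA_i\otimes A_i'$ with positive semidefinite $A_i,A'_i$.

Let $T'\succeq0$ be another bipartite operator. Group the two first parts of $T^0\otimes T'$ together, and likewise the two second parts. For positive semidefinite $U,U'$ of trace one, put $U_i=\operatorname{tr}_1[(A_i\otimes I)U]\succeq0$ and $U_i'=\operatorname{tr}_1[(A_i'\otimes I)U']\succeq0$. Then

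$$\operatorname{tr}[(T^0\otimes T')(U\otimes U')]=\sum_i\operatorname{tr}[T'(U_i\otimes U'_i)]\le\operatorname{val}(T')\sum_i\operatorname{tr}U_i\operatorname{tr}U'_i\le\operatorname{val}(T')\operatorname{val}(T^0).$$

With $\ell=\lceil\nu^{4c}\rceil$, induction gives $\operatorname{val}((T^0)^{\otimes\ell})\le(1-\theta_0)^\ell\le\sigma^2$.

*Truncation.* Put $r=\lceil6\kappa m\ell\rceil=\nu^{1-6c+o(1)}$. Let $E\subset(\mathbb R^2)^{\otimes m\ell}$ be spanned by the standard basis vectors of Hamming weight at most $r$. Its dimension $Q$ lies between $2^r$ and $(m\ell+1)^r$.

Let $T_{a,\mu}$ be the compression of $(T^0)^{\otimes\ell}$ to $E\otimes E$. Compression cannot increase $\operatorname{val}$, which proves (ii).

Let $u(b)$ be the normalized projection of $\psi(v(b))^{\otimes\ell}$ onto $E$. The discarded squared norm is $\Pr[\mathrm{Bin}(m\ell,\kappa)>r]\le2^{-r}$, by the Chernoff bound. If $v(b)$ satisfies $\Psi_{a,\mu}$, then $u(b)\otimes u(b)$ is within $O(2^{-r/2})\le\sigma$ of a fixed vector of $(T^0)^{\otimes\ell}$. This proves (i).

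Each entry of $T^0$ is a sum of $\chi+1$ products of entries of matrices of bounded size. Each entry of $T_{a,\mu}$ is a product of $\ell$ such numbers. So the construction takes time $\mathrm{poly}(Q,\nu)=2^{o(\nu)}$. ∎

### Proof of Lemma 3

*Construction.* Put

$$w=\lceil\nu^{2c}\rceil,\quad\omega=0.9^w,\quad\Delta=Q^w,\quad L=\Delta^3,\quad k=\lceil\omega L\rceil,\quad N=2^\lambda L.$$

Then $\log\Delta$ and $\log k$ are $\nu^{1-4c+o(1)}$. Also $\log N=\Theta(\nu)$ and $N\le2^\nu$, so $\Lambda\le2^{\nu^c}$. We use repeatedly that $\omega$ is smaller than every fixed power of $1/(\nu\Lambda)$, and that $\sigma$ is smaller than every fixed power of $\nu^{-w}$.

On $(\mathbb R^Q)^{\otimes w}=\mathbb R^\Delta$, define the contraction

$$M_a=T_a^{(1,2)}T_a^{(2,3)}\cdots T_a^{(w-1,w)},$$

where the superscript shows the two factors on which $T_a$ acts. For $j\in[L]$, let $G_{aj}$ be independent copies of $G=g_1\otimes\dots\otimes g_w$, with independent standard Gaussian vectors $g_i\in\mathbb R^Q$. Let $F_a$ be the $L\times\Delta$ matrix with rows $G_{aj}^{\mathsf T}/\sqrt L$, and define the contraction

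$$B_a=F_aM_a/\max(1,\|F_a\|).$$

We first build a dictionary $\tilde D$ in $\mathbb R^\Delta\oplus\bigoplus_a\mathbb R^L$. Its block $\tilde D_a$ sends $\alpha_a\in\mathbb R^L$ to the vector with components

$$B_a^{\mathsf T}\alpha_a\ \text{ in }\mathbb R^\Delta,\qquad(I-B_aB_a^{\mathsf T})^{1/2}\alpha_a\ \text{ in the $a$-th copy of }\mathbb R^L,$$

and zero elsewhere. Each block has orthonormal columns, and different blocks interact only in $\mathbb R^\Delta$. Put $\tilde y(u)=(u^{\otimes w},0)$.

*Step 1: the accepted signal is nearly sparse.* Write $F=F_{a^*}$, $M=M_{a^*}$ and $x=u^{\otimes w}$. Acceptance gives $\|Mx-x\|\le w\sigma$. Since $\mathbb E\,GG^{\mathsf T}=I$,

$$\mathbb E\|F^{\mathsf T}F-I\|_{\mathrm F}^2\le\frac{\mathbb E\|G\|^4}L=\frac{(Q^2+2Q)^w}{L}\le\frac2\Delta.$$

So $\|F^{\mathsf T}F-I\|\le\sigma$ with probability $1-o(1)$. On this event, the vector $\alpha^\circ=\tilde D_{a^*}^{\mathsf T}\tilde y(u)=B_{a^*}x$ has norm at least $1-2w\sigma$. By orthonormality of the block,

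$$\|\tilde y(u)-\tilde D_{a^*}\alpha^\circ\|^2=1-\|\alpha^\circ\|^2\le4w\sigma\le\omega^2.$$

Now $\langle G,x\rangle$ is a product of $w$ independent standard Gaussians. Hence

$$\mathbb E\|\alpha^\circ\|_1\le\sqrt L\;\mathbb E|\langle G,Mx\rangle|\le\sqrt L\bigl((2/\pi)^{w/2}+w\sigma\bigr)\le2\cdot0.8^w\sqrt L.$$

With probability $1-o(1)$, therefore, $\|\alpha^\circ\|_1\le0.85^w\sqrt L$. Let $\alpha$ keep the $k$ largest entries of $\alpha^\circ$, placed in block $a^*$. The discarded part has norm at most $\|\alpha^\circ\|_1/\sqrt k\le(0.85/\sqrt{0.9})^w\le\omega$. Thus

$$\|\tilde y(u)-\tilde D\alpha\|\le2\omega,\qquad\|\alpha\|\ge1-2\omega. \tag{6}$$

*Step 2: blocking tests give small flattenings.* Fix $a\ne a^*$ and a unit vector $z\in\mathbb R^\Delta$, and put $Z=M_az$. For a nonempty proper subset $S\subset[w]$, let $Z_S$ be the matrix obtained from $Z$ by indexing rows by the factors in $S$ and columns by the other factors. We claim that

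$$\|Z_S\|\le\sigma. \tag{7}$$

Take unit vectors $\xi,\xi'$ on the two sides of this partition. Then $|\langle\xi\otimes\xi',Z\rangle|\le\|M_a^{\mathsf T}(\xi\otimes\xi')\|$, and $M_a^{\mathsf T}$ applies $T_a^{(1,2)}$ first. Let $j$ be the least index such that exactly one of $j,j+1$ lies in $S$. The first $j-1$ operators act on one side only. Their result is again a product across the partition, of norm at most 1.

The partial trace of that product onto factors $j,j+1$ has the form $U\otimes U'$, with real positive semidefinite $U,U'$ of trace at most 1. Since $T_a^2\preceq T_a$ and $T_a$ is blocking, the squared norm after the next operator is at most $\operatorname{tr}[T_a(U\otimes U')]\le\sigma^2$. The remaining operators are contractions, and (7) follows.

*Step 3: light tails.* Conditionally on $g_1,\dots,g_{w-1}$, the variable $\langle G,Z\rangle$ is a centered Gaussian. Write $g_ig_i^{\mathsf T}=I+H_i$. The conditional variance is

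$$V=\|Z\|^2+\sum_{\varnothing\ne S\subseteq[w-1]}\Bigl\langle Z_SZ_S^{\mathsf T},\ \bigotimes_{i\in S}H_i\Bigr\rangle.$$

The $H_i$ are independent and centered, and $\mathbb E\langle A,H_i\rangle^2\le2\|A\|_{\mathrm F}^2$ for every matrix $A$. So the terms of the sum are centered and uncorrelated. By (7), the term for $S$ has variance at most

$$2^{|S|}\|Z_SZ_S^{\mathsf T}\|_{\mathrm F}^2\le2^{|S|}\|Z_S\|^2\|Z\|^2\le2^{|S|}\sigma^2.$$

Hence $\operatorname{Var}V\le3^w\sigma^2$. By (F3), $\|V\|_{L^\nu}\le1+\nu^w3^{w/2}\sigma\le2$. It follows that $\mathbb E\langle G,Z\rangle^{2\nu}\le2^\nu(2\nu)^\nu$, and so

$$\Pr\bigl[\langle G,M_az\rangle^2>16\nu\bigr]\le4^{-\nu}. \tag{8}$$

*Step 4: the RIP.* Take a $1/2$-net of the unit sphere of $\mathbb R^\Delta$ with at most $5^\Delta$ points. For a net point $z$, call a pair $(a,j)$ with $a\ne a^*$ *exceptional* if $\langle G_{aj},M_az\rangle^2>16\nu$. By (8) and independence, the probability of $\Delta$ or more exceptional pairs is at most $(N4^{-\nu})^\Delta\le2^{-\nu\Delta}$. With probability $1-o(1)$, every net point therefore has fewer than $\Delta$ exceptional pairs.

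Also $\Pr[\|g_i\|^2>2Q]\le e^{-Q/8}$. So with probability $1-o(1)$, all pairs satisfy $\|G_{aj}\|^2\le2^w\Delta$.

Stack the matrices $B_a$, $a\ne a^*$, into a matrix $B$. Let $\theta$ be the largest spectral norm of a submatrix of at most $K=\lceil\Lambda\rceil k$ rows of $B$. The net estimates give

$$\theta^2\le\frac{4\,(16\nu K+\Delta\cdot2^w\Delta)}L=O(\nu\Lambda\omega).$$

For a $K$-sparse vector $\beta=(\beta_a)$, put $x_a=B_a^{\mathsf T}\beta_a$ and $x'=\sum_{a\ne a^*}x_a$. Then

$$\|\tilde D\beta\|^2-\|\beta\|^2=2\langle x_{a^*},x'\rangle+\|x'\|^2-\sum_{a\ne a^*}\|x_a\|^2.$$

Here $\|x_{a^*}\|\le\|\beta\|$. Both $\|x'\|^2$ and $\sum_{a\ne a^*}\|x_a\|^2$ are at most $\theta^2\|\beta\|^2$. Hence

$$\delta_K(\tilde D)\le2\theta+\theta^2=o(1/\Lambda). \tag{9}$$

*Step 5: dimension and precision.* Let $A$ be an independent Gaussian matrix as in (F4), with $n=\lceil C\Lambda^2K\log N\rceil$ rows and $C$ a large constant. Set $D=A\tilde D$ and $y(u)=A\tilde y(u)$.

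Apply (F4) with distortion $1/(4\Lambda)$ to the at most $N^K$ spans of $K$ atoms, and to the error vector in (6). With probability $1-o(1)$, (6) and (9) give

$$\delta_K(D)\le\frac1{2\Lambda},\qquad\|y(u)-D\alpha\|\le4\omega\le\frac{\|\alpha\|}{2\Lambda}.$$

The inequalities on $k$ and $n$ in (4) follow from $\log k=\nu^{1-4c+o(1)}$ and $\log N=o(\Lambda)$.

Each block of $D$ is computed from matrices of size $2^{o(\nu)}$, so the construction takes time $2^{\lambda+o(\nu)}$. Evaluating $y(u)$ uses only the first $\Delta$ columns of $A$.

Finally, compute all real quantities, including the Gaussian samples, with $\mathrm{poly}(\nu)$ bits of precision. This suffices because the positive square root is Hölder continuous in the spectral norm. Round the entries of $D$ and $y(u)$ to $O(\nu)$ bits, with error at most $2^{-2\nu}$. The spare factors of 2 in the last display absorb these errors. ∎

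### Proof of Lemma 4

Put $k'=800k$ and $\tau^2=2/K$. Then $\rho^2=2/k'$ and $\tau^2\le\rho^2k'^{-\gamma}$. By (2), each $u_j$ has correlation greater than $\tau$ in modulus with fewer than $K$ atoms.

Let $g=\lceil N^{\gamma/100}\rceil\ge2$, and let $h$ be the least integer with $k'^{\gamma h}\ge g^3$. Then $k'^h\le k'g^{3/\gamma}$. Put

$$t=g^3(2k')^h\le k'^2g^{3+6/\gamma}=O(k^2N^{0.09}).$$

With independent random sign vectors $r_{lm}\in\{\pm1\}^n$, define

$$f(x)=t^{-1/2}\Bigl(\prod_{m=1}^h\langle r_{lm},x\rangle\Bigr)_{l\le t},\qquad W_{ij}=\langle f(d_i),f(u_j)\rangle.$$

Since $\mathbb E\langle r_{lm},d_i\rangle^2\langle r_{lm},u_j\rangle^2\le3\|d_i\|^2\le4$, we have

$$\mathbb EW_{ij}=\langle d_i,u_j\rangle^h,\qquad\operatorname{Var}W_{ij}\le4^h/t=\rho^{2h}/g^3.$$

Divide the atoms, and also the vectors $u_j$, into $\lceil N/g\rceil$ groups of size at most $g$. Draw independent signs $\epsilon_i,\epsilon'_j$. For all pairs of groups $I,J$, compute

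$$S_{IJ}=\Bigl\langle\sum_{i\in I}\epsilon_if(d_i),\ \sum_{j\in J}\epsilon'_jf(u_j)\Bigr\rangle.$$

The sketches cost $O(Nthn)$ operations. By (F5), the products cost $k^2(N/g)^2(\log N)^{O(1)}$. Whenever $|S_{IJ}|\ge\rho^h/2$, check all pairs in $I\times J$ directly.

If $I\times J$ has no correlation greater than $\tau$ in modulus, then $\mathbb ES_{IJ}^2\le2\rho^{2h}/g$. It is therefore checked with probability at most $8/g$. There are at most $NK$ other pairs of groups. The expected cost of the checks is $O(n(N^2/g+NKg^2))$. As $K\le n$, all costs are within the stated bound.

Now suppose $|\langle d_i,u_j\rangle|\ge\rho$. By Chebyshev's inequality, $|W_{ij}|\ge\rho^h/2$ with probability at least $1/2$. Fix the sketches and all signs except $\epsilon_i,\epsilon_j'$. The average of $\epsilon_i\epsilon'_jS_{IJ}$ over the four remaining choices is $W_{ij}$, so one choice has $|S_{IJ}|\ge|W_{ij}|$. The pair is thus found with probability at least $1/8$. Repeating $O(\log(N/\zeta))$ times finds all such pairs with probability at least $1-\zeta$. ∎

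## 5. Conclusion

Under the RIP, a search over subsets of atoms can be replaced by a scan of the dictionary. Assuming randomized SETH, this is the last polynomial saving in $N$ available for stable recovery over all RIP dictionaries, even with polynomial preprocessing and a vanishing isometry constant. For batches of $N$ signals, the boundary lies in the order of the RIP: order $k^{1+o(1)}$ can force almost linear time per signal, while order $(800k)^{1+\gamma}$ allows a polynomial saving.

The lower bound uses small but nonzero noise, a sparsity larger than every power of $\log N$, and specially constructed dictionaries. It does not settle exactly noiseless recovery, logarithmic sparsity, or Gaussian dictionaries. It also remains open whether the saving in Theorem 2 can be obtained for one signal at a time.
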